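# Maximization algorithms with imperfect line searches and nonunique maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Line-search algorithms whose directions satisfy a fixed angle condition are examined for continuously differentiable pseudoconcave functions on an open convex subset of $R^p$. The iterations start inside a closed upper level set, which need not be bounded, and strict pseudoconcavity is not assumed. If a maximum exists and no step is longer than a fixed multiple of the distance to the upper level set that it reaches, then the iterates follow a path of finite length. If a standard test also excludes short steps, then the iterates converge to a single maximizer. For concave functions, the Armijo and Wolfe conditions meet both requirements. Examples show that some restriction on long steps is needed.

*Keywords:* pseudoconcavity, convergence of iterates, angle condition, path length, nested convex sets

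## Introduction

Let $f$ be a continuously differentiable real function on a nonempty open convex subset $O$ of $R^p$. Many algorithms for maximization of $f$ have the form

$$\mathbf y_{t+1}=\mathbf y_t+\alpha_t\mathbf s_t,\qquad t\ge0, \tag{1}$$

for directions $\mathbf s_t$ and multipliers $\alpha_t>0$. Write $\mathbf g_t=\nabla f(\mathbf y_t)$, and let $\gamma_1>1$ and $0<\gamma_2<1$. Haberman (n.d., Theorem 1) considers the angle condition

$$\mathbf s_t'\mathbf g_t\ge\gamma_2|\mathbf s_t||\mathbf g_t| \tag{2}$$

together with the line-search condition

$$f(\mathbf y_{t+1})-f(\mathbf y_t)\ge\gamma_1\alpha_t|\mathbf s_t'\mathbf g_{t+1}|. \tag{3}$$

He proves that $\mathbf y_t$ converges to the maximizer when $f$ is strictly pseudoconcave on a closed and bounded upper level set. As in Zangwill (1969), the argument shows that each limit point is a maximizer, and convergence then follows from uniqueness. The present paper obtains convergence without uniqueness and without boundedness of the level set.

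Three approaches to this problem are in use.

- The first shows that the distance to each maximizer is almost monotone. It applies to gradient directions with bounded multipliers (Burachik et al., 1995; Kiwiel & Murty, 1996). It also applies to scaled gradients if changes in the scaling matrices obey a summability condition (Combettes & Vũ, 2013; Salzo, 2017).
- The second permits general directions and yields paths of finite length, but $f$ must be analytic or satisfy a Kurdyka-Łojasiewicz inequality (Absil et al., 2005; Attouch et al., 2013). A smooth concave function need not satisfy such an inequality (Bolte et al., 2010).
- The third bounds the length of a self-contracted path, that is, a path that never moves away from any of its later points (Daniilidis et al., 2015; Manselli & Pucci, 1991; Stepanov & Teplitskaya, 2017). It covers gradient ascent with short steps (Böhm & Daniilidis, 2022; Gupta et al., 2021). Equation 2 does not make a path self-contracted.

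The result here applies to all directions that satisfy Equation 2, however small $\gamma_2$ is, and it requires no Kurdyka-Łojasiewicz inequality. Let $U(\mathbf y)$ be the set of $\mathbf z$ in $O$ with $f(\mathbf z)\ge f(\mathbf y)$, and let $d(\mathbf y,S)$ be the distance from $\mathbf y$ to a set $S$. For a constant $c$ with $0<c\le1$, the *depth condition* is

$$d(\mathbf y_t,U(\mathbf y_{t+1}))\ge c|\mathbf y_{t+1}-\mathbf y_t|. \tag{4}$$

The main result, Theorem 2, concerns a pseudoconcave $f$ with a closed upper level set. If a maximizer exists, then Equations 2, 3, and 4 imply convergence to one maximizer. The total length of the path is at most the initial distance to the set of maximizers times a constant that depends only on $p$ and $c$. The Wolfe condition may replace Equation 3, and for concave $f$ the Armijo condition implies Equation 4. Thus, if a continuously differentiable concave function on $R^p$ has a maximum, then every algorithm with Equation 2 and an Armijo-Wolfe line search has iterates that converge to a maximizer. This conclusion appears to be new.

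Equation 4 is not among Haberman's assumptions, and it cannot simply be omitted. Even gradient ascent with exact line searches can have several limit points on a concave function (Bolte & Pauwels, 2022; Gonzaga, 2000). The last part of Theorem 2 states what remains true without Equation 4, and it includes Haberman's theorem.

Section Pseudoconcavity lists the assumptions on $f$. Section Lengths of Chains proves the geometric inequality on which the paper rests, and section The General Algorithm derives the main theorem. Sections Methods to Select Directions and Methods for Line Searching treat specific procedures. Section Limiting Convergence Rates considers rates and the size of the constant.

## Pseudoconcavity

The following assumptions apply throughout, except in Theorem 3. For some real $a$, the set $A_0$ of $\mathbf y$ in $O$ with $f(\mathbf y)>a$ is nonempty, and the set $A$ of $\mathbf y$ in $O$ with $f(\mathbf y)\ge a$ is closed in $R^p$. Closedness is automatic if $O=R^p$. The supremum $\sup(f)$ may be infinite, and the set $X$ of maximizers may be empty.

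The pseudoconcavity assumption (PC) is that $(\mathbf z-\mathbf y)'\nabla f(\mathbf y)>0$ whenever $\mathbf y$ is in $A_0$, $\mathbf z$ is in $O$, and $f(\mathbf z)>f(\mathbf y)$ (Mangasarian, 1965). Concavity and strict pseudoconcavity each imply PC. Under PC, a point of $A_0$ is in $X$ if, and only if, the gradient vanishes there.

Each set $U(\mathbf y)$, $\mathbf y$ in $A_0$, is convex, by the argument that Haberman (n.d.) uses in the strict case. Otherwise, continuity provides a point $\mathbf w$ strictly between two members $\mathbf z_0$ and $\mathbf z_1$ of $U(\mathbf y)$ such that $a<f(\mathbf w)<f(\mathbf y)$. By PC, the oppositely directed vectors $\mathbf z_0-\mathbf w$ and $\mathbf z_1-\mathbf w$ both have positive inner product with $\nabla f(\mathbf w)$, a contradiction. Differentiation along a segment in $U(\mathbf y)$ now gives

$$(\mathbf z-\mathbf y)'\nabla f(\mathbf y)\ge0,\qquad \mathbf y\in A_0,\quad \mathbf z\in U(\mathbf y). \tag{5}$$

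## Lengths of Chains

This section does not involve $f$. For a finite sequence $\mathbf z_0,\ldots,\mathbf z_N$ in $R^p$, let $H_t$ be the convex hull of $\mathbf z_t,\ldots,\mathbf z_N$, and let

$$\ell(t,k)=\sum_{j=t}^{k-1}|\mathbf z_{j+1}-\mathbf z_j|,\qquad 0\le t\le k\le N.$$

For $0<c\le1$, call the sequence a *$c$-chain* if

$$d(\mathbf z_t,H_{t+1})\ge c\,\ell(t,t+1),\qquad 0\le t<N. \tag{6}$$

An equivalent requirement is that, for each $t<N$, a vector $\mathbf n_t$ with $|\mathbf n_t|\le1$ satisfies

$$\mathbf n_t'(\mathbf z-\mathbf z_t)\ge c\,\ell(t,t+1),\qquad \mathbf z\in H_{t+1}. \tag{7}$$

Indeed, Equation 7 implies Equation 6 by the Cauchy-Schwarz inequality. Conversely, let $\mathbf n_t$ be the unit vector from $\mathbf z_t$ toward the nearest point of $H_{t+1}$, or the zero vector if $\mathbf z_{t+1}=\mathbf z_t$. It suffices to check Equation 7 at the points $\mathbf z_k$, $k>t$.

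Translations and changes of scale preserve $c$-chains, and consecutive members of a $c$-chain form a $c$-chain. Moreover, if $t\le k$ and $\mathbf z$ is in $H_k$, then $\mathbf z_t,\ldots,\mathbf z_k,\mathbf z$ is a $c$-chain. The reason is that no hull is enlarged and that the last step of any sequence satisfies Equation 6.

A sequence that is self-contracted in the Euclidean norm is a $\tfrac12$-chain. Daniilidis et al. (2019) extend the length bound for self-contracted curves to curves with a relative violation of self-contraction smaller than $1/p$, and to a wider class of continuous curves in the plane. In the following theorem, $c$ is unrestricted in every dimension.

**Theorem 1.** *For each integer $p\ge0$ and each $c$ with $0<c\le1$, a constant $\rho(p,c)$ in $(0,1]$ exists with the following property. For every $c$-chain $\mathbf z_0,\ldots,\mathbf z_N$ in $R^p$, some vector $\mathbf v$ with $|\mathbf v|\le1$ satisfies*

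$$\mathbf v'(\mathbf z_k-\mathbf z_0)\ge\rho(p,c)\,\ell(0,k),\qquad 0\le k\le N. \tag{8}$$

*In particular, $\ell(0,N)\le|\mathbf z_N-\mathbf z_0|/\rho(p,c)$.*

The proof is by induction on $p$. The space $R^0$ is a single point, so that $\rho(0,c)=1$ may be used. For the rest of this section, let $p\ge1$, and assume the theorem in dimension $p-1$ for all values of $c$. Fix $c$, and let

$$\rho_0=\rho(p-1,c/2),\qquad \eta=c^2\rho_0/10,\qquad \delta=c^3\rho_0^2/30.$$

Three lemmas are needed. The first shows that, in dimension $p-1$, small errors in Equation 7 can be removed.

**Lemma 1.** *Let $\mathbf z_0,\ldots,\mathbf z_N$ be in $R^{p-1}$. Suppose that, for each $t<N$, a vector $\mathbf m_t$ with $|\mathbf m_t|\le1$ satisfies*

$$\mathbf m_t'(\mathbf z_k-\mathbf z_t)\ge c\,\ell(t,t+1)-\frac{c\rho_0}{5}\,\ell(t,k),\qquad t<k\le N. \tag{9}$$

*Then the sequence is a $(c/2)$-chain.*

*Proof.* Use backward induction on the initial index. The single point $\mathbf z_N$ is a $(c/2)$-chain. Suppose that $\mathbf z_{t+1},\ldots,\mathbf z_N$ is a $(c/2)$-chain, and let $\mathbf v$ be the vector that Theorem 1 provides for it in dimension $p-1$. For $k>t$,

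$$\mathbf v'(\mathbf z_k-\mathbf z_t)\ge\rho_0\,\ell(t+1,k)-\ell(t,t+1)\ge\rho_0\,\ell(t,k)-2\ell(t,t+1).$$

Multiply by $c/5$ and add Equation 9 to obtain

$$[\mathbf m_t+(c/5)\mathbf v]'(\mathbf z_k-\mathbf z_t)\ge(3c/5)\,\ell(t,t+1).$$

The vector $\mathbf n_t=(5/6)[\mathbf m_t+(c/5)\mathbf v]$ has norm at most 1 and satisfies Equation 7 with $c/2$ in place of $c$. Hence $\mathbf z_t,\ldots,\mathbf z_N$ is a $(c/2)$-chain. $\square$

The second lemma shows that a chain near the middle of a long segment cannot move far while the segment remains in its hull.

**Lemma 2.** *Let $\mathbf z_0,\ldots,\mathbf z_N$ be a $c$-chain in $R^p$. Let $H_k$ contain $\mathbf o-r\mathbf e$ and $\mathbf o+r\mathbf e$, where $r>0$ and $|\mathbf e|=1$. If $|\mathbf z_i-\mathbf o|\le\delta r$ for some $i\le k$, then $|\mathbf z_k-\mathbf o|\le r/10$.*

*Proof.* It may be assumed that $i=0$, $\mathbf o=\mathbf 0_p$, and $r=1$. Because $\eta\le1/10$, it suffices to prove by induction that $|\mathbf z_t|\le\eta$ for $t\le k$. The case $t=0$ holds because $\delta\le\eta$. Let $t<k$, and suppose that $|\mathbf z_j|\le\eta$ for all $j\le t$.

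For $j\le t$, both $\mathbf e$ and $-\mathbf e$ are in $H_{j+1}$. Equation 7 gives $\pm\mathbf n_j'\mathbf e\ge\mathbf n_j'\mathbf z_j\ge-\eta$, so that $|\mathbf n_j'\mathbf e|\le\eta$. Because $\mathbf 0_p$ is in $H_{t+1}$, Equation 6 gives $|\mathbf z_{t+1}|\le(1+1/c)\eta<1$. Therefore $(\mathbf e'\mathbf z_{t+1})\mathbf e$ is in $H_k$.

Let $\mathbf q_j=\mathbf z_j$ for $j\le t+1$, and let $\mathbf q_{t+2}=(\mathbf e'\mathbf z_{t+1})\mathbf e$. Let $\mathbf P$ be the orthogonal projection on the $(p-1)$-dimensional subspace orthogonal to $\mathbf e$, and let $\mathbf w_j=\mathbf P\mathbf q_j$. Then $|\mathbf w_0|\le\delta$ and $\mathbf w_{t+2}=\mathbf 0_p$. Denote lengths along the two sequences by $\ell_q$ and $\ell_w$.

For $j\le t$ and $j<m\le t+2$, the point $\mathbf q_m$ is in $H_{j+1}$. Thus

$$
\begin{aligned}
(\mathbf P\mathbf n_j)'(\mathbf w_m-\mathbf w_j)&=\mathbf n_j'(\mathbf q_m-\mathbf q_j)-(\mathbf n_j'\mathbf e)\,\mathbf e'(\mathbf q_m-\mathbf q_j)\\
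&\ge c\,\ell_q(j,j+1)-\eta\,\ell_q(j,m).
\end{aligned}\tag{10}
$$

The case $m=j+1$ and the inequality $\eta\le c/2$ show that $\ell_w(j,j+1)\ge(c/2)\ell_q(j,j+1)$ for $j\le t$. The last step $\mathbf q_{t+2}-\mathbf q_{t+1}$ is orthogonal to $\mathbf e$, so that projection does not change its length. Consequently $\ell_w\le\ell_q\le(2/c)\ell_w$ for all pairs of indices.

Because $2\eta/c=c\rho_0/5$, Equation 10 implies Equation 9 for the projected sequence at each index $j\le t$, with $\mathbf m_j=\mathbf P\mathbf n_j$. At index $t+1$, Equation 9 holds with the unit vector along the last step, or with the zero vector if that step is zero. By Lemma 1, $\mathbf w_0,\ldots,\mathbf w_{t+2}$ is a $(c/2)$-chain. Theorem 1 in dimension $p-1$ gives $\ell_w(0,t+2)\le\delta/\rho_0$. It follows that

$$|\mathbf z_{t+1}|\le\delta+\frac{2\delta}{c\rho_0}\le\frac{3\delta}{c\rho_0}=\eta.\qquad\square$$

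The third lemma bounds the excursions of a chain. It uses a standard consequence of comparison of volumes: for $0<\epsilon\le1$, a set of unit vectors in $R^p$ with mutual distances greater than $\epsilon$ has at most $(3/\epsilon)^p$ members.

**Lemma 3.** *Let $B=4/c$, $J=(3/\delta)^p$, and $D=1+B^J$. Every $c$-chain in $R^p$ satisfies $|\mathbf z_t-\mathbf z_0|\le D|\mathbf z_N-\mathbf z_0|$ for $0\le t\le N$.*

*Proof.* Translate so that $\mathbf z_N=\mathbf 0_p$. Every hull then contains the origin, and Equation 6 gives

$$|\mathbf z_{t+1}|\le(1+1/c)|\mathbf z_t|\le(B/2)|\mathbf z_t|.$$

If $\mathbf z_0=\mathbf 0_p$, then all the points coincide. Otherwise, change the scale so that $|\mathbf z_0|=1$.

For each integer $i\ge0$ with $B^i\le\max_t|\mathbf z_t|$, let $t(i)$ be the first index $t$ with $|\mathbf z_t|\ge B^i$. Then $B^i\le|\mathbf z_{t(i)}|\le B^{i+1}/2$. For $i<j$, it follows that $t(i)<t(j)$ and $|\mathbf z_{t(j)}|\ge2|\mathbf z_{t(i)}|$. Let $\mathbf e_i=\mathbf z_{t(i)}/|\mathbf z_{t(i)}|$.

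Suppose that $|\mathbf e_i-\mathbf e_j|\le\delta$ for some $i<j$. Let $r=|\mathbf z_{t(i)}|$ and $\mathbf o=r\mathbf e_j$, so that $|\mathbf z_{t(i)}-\mathbf o|\le\delta r$. The hull $H_{t(j)}$ contains the segment from the origin to $\mathbf z_{t(j)}$, and hence it contains $\mathbf o\pm r\mathbf e_j$. Lemma 2 gives $|\mathbf z_{t(j)}-\mathbf o|\le r/10$. However, $|\mathbf z_{t(j)}-\mathbf o|=|\mathbf z_{t(j)}|-r\ge r$.

The vectors $\mathbf e_i$ are therefore more than $\delta$ apart, and there are at most $J$ of them. Thus $\max_t|\mathbf z_t|<B^J$, and the triangle inequality completes the proof. $\square$

It remains to show that the later points of a chain lie in a uniformly pointed cone and to deduce a bound on length. The deduction is the one used for self-contracted curves (Daniilidis et al., 2015, 2019; Manselli & Pucci, 1991). Induction on dimension also appears in that setting in Stepanov and Teplitskaya (2017).

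*Proof of Theorem 1.* The case $N=0$ is trivial. Fix $t<N$. If $k\ge t$ and $\mathbf z$ is in $H_k$, then Lemma 3 applied to $\mathbf z_t,\ldots,\mathbf z_k,\mathbf z$ gives

$$|\mathbf z_k-\mathbf z_t|\le D|\mathbf z-\mathbf z_t|. \tag{11}$$

Let $W$ be the convex hull of the unit vectors $(\mathbf z_k-\mathbf z_t)/|\mathbf z_k-\mathbf z_t|$ for $k>t$ and $\mathbf z_k\ne\mathbf z_t$. By Carathéodory's theorem, each $\mathbf b$ in $W$ has the form

$$\mathbf b=\sum_{i=1}^m\mu_i(\mathbf z_{k(i)}-\mathbf z_t),\qquad \sum_{i=1}^m\mu_i|\mathbf z_{k(i)}-\mathbf z_t|=1,$$

where $m\le p+1$, each $\mu_i>0$, and $t<k(1)<\cdots<k(m)$. Let $\mathbf b_j$ be the part of the first sum with $i\ge j$. Then $\mathbf b_j=(\sum_{i\ge j}\mu_i)(\mathbf z-\mathbf z_t)$ for some $\mathbf z$ in $H_{k(j)}$. Equation 11 gives $\mu_j|\mathbf z_{k(j)}-\mathbf z_t|\le D|\mathbf b_j|$, and hence $|\mathbf b_{j+1}|\le(1+D)|\mathbf b_j|$ for $j<m$. Because $\mathbf b_1=\mathbf b$,

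$$1\le D\sum_{j=1}^m(1+D)^{j-1}|\mathbf b|\le(1+D)^{p+1}|\mathbf b|.$$

Let $\beta=(1+D)^{-p-1}$. Let $\mathbf v_t$ be the unit vector toward the point of $W$ nearest the origin, or any unit vector if $W$ is empty. Then

$$\mathbf v_t'(\mathbf z_k-\mathbf z_t)\ge\beta|\mathbf z_k-\mathbf z_t|,\qquad t\le k\le N. \tag{12}$$

Choose a set $E$ of at most $(6/\beta)^p$ unit vectors such that every unit vector is within $\beta/2$ of a member of $E$. Assign each $t<N$ to one $\mathbf e$ in $E$ with $|\mathbf e-\mathbf v_t|\le\beta/2$. By Equations 6 and 12,

$$\mathbf e'(\mathbf z_k-\mathbf z_t)\ge(\beta/2)|\mathbf z_k-\mathbf z_t|\ge(c\beta/2)\,\ell(t,t+1),\qquad k>t.$$

Let $t_1<\cdots<t_m$ be the indices assigned to a given $\mathbf e$, and let $t_{m+1}=N$. Use $t=t_i$ and $k=t_{i+1}$, add over $i$, and apply Lemma 3. The result is

$$\frac{c\beta}{2}\sum_{i=1}^m\ell(t_i,t_i+1)\le\mathbf e'(\mathbf z_N-\mathbf z_{t_1})\le(1+D)|\mathbf z_N-\mathbf z_0|.$$

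Summation over $E$ gives $\ell(0,N)\le C|\mathbf z_N-\mathbf z_0|$, where $C=2(1+D)(6/\beta)^p/(c\beta)$.

The same bound applies to each chain $\mathbf z_0,\ldots,\mathbf z_k$. Equation 12 for $t=0$ then yields Equation 8 with $\mathbf v=\mathbf v_0$ and $\rho(p,c)=\beta/C$. $\square$

## The General Algorithm

Let $\mathbf y_0$ be in $A_0$. If $\mathbf g_t=\mathbf 0_p$, then $\mathbf y_{t+1}=\mathbf y_t$, and all conditions on step $t$ are regarded as satisfied. Otherwise, a nonzero $\mathbf s_t$ satisfies Equation 2, and $\alpha_t>0$ is chosen so that $\mathbf y_{t+1}$ is in $O$ and $f(\mathbf y_{t+1})\ge f(\mathbf y_t)$. Let $\sigma_t=|\mathbf y_{t+1}-\mathbf y_t|$.

Equation 3 prevents steps that are too short. Two other tests serve the same purpose. One is the condition of Wolfe (1969, 1971),

$$\mathbf s_t'\mathbf g_{t+1}\le\gamma_3\,\mathbf s_t'\mathbf g_t, \tag{13}$$

where $0<\gamma_3<1$. The other is

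$$\mathbf s_t'\mathbf g_{t+1}\le\gamma_4|\mathbf s_t||\mathbf g_{t+1}|, \tag{14}$$

where $0<\gamma_4<\gamma_2$. Call a step *adequate* if it satisfies at least one of Equations 3, 13, and 14. None of the constants depends on $t$.

**Theorem 2.** *Let $f$ satisfy PC, let $A$ be closed, and let $\mathbf y_t$, $t\ge0$, be generated as described.*

*(a) If $X$ is nonempty and every step satisfies Equation 4, then*

$$\sum_{t=n}^\infty|\mathbf y_{t+1}-\mathbf y_t|\le\frac{d(\mathbf y_n,X)}{\rho(p,c)},\qquad n\ge0. \tag{15}$$

*(b) If every step is adequate and satisfies Equation 4, then $f(\mathbf y_t)$ approaches $\sup(f)$. In this case, $\mathbf y_t$ converges to a member of $X$ if $X$ is nonempty, and $|\mathbf y_t|$ approaches $\infty$ if $X$ is empty.*

*(c) If $A$ is bounded and every step satisfies Equation 3, then $d(\mathbf y_t,X)$ approaches 0, whether or not Equation 4 holds. In particular, if the maximizer is unique, then $\mathbf y_t$ converges to it.*

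*Proof.* Let $Z$ be the intersection of the sets $U(\mathbf y_t)$, $t\ge0$. Then $X\subseteq Z\subseteq A_0$. Because $A$ is closed and $f(\mathbf y_t)$ is nondecreasing, every limit point of the iterates is in $Z$.

Suppose that Equation 4 holds for all $t$, and let $\mathbf z$ be in $Z$. For $t<N$, the convex set $U(\mathbf y_{t+1})$ contains $\mathbf y_{t+1},\ldots,\mathbf y_N$ and $\mathbf z$. Thus $\mathbf y_n,\ldots,\mathbf y_N,\mathbf z$ is a $c$-chain for every $N\ge n$. By Theorem 1,

$$\sum_{t=n}^\infty\sigma_t\le|\mathbf y_n-\mathbf z|/\rho(p,c). \tag{16}$$

Part (a) follows by taking the infimum over $\mathbf z$ in $X$.

The next observation is essentially the last step of Haberman's proof. If, along a subsequence of adequate steps, $\mathbf y_t$ converges to $\mathbf z$ and $\sigma_t$ converges to 0, then $\mathbf z$ is in $X$. To see this, suppose that $\mathbf g=\nabla f(\mathbf z)$ is not zero. Pass to a further subsequence on which the same test always holds and $\mathbf s_t/|\mathbf s_t|$ converges to some $\mathbf r$. Equation 2 gives $\mathbf r'\mathbf g\ge\gamma_2|\mathbf g|>0$. By the mean value theorem, $[f(\mathbf y_{t+1})-f(\mathbf y_t)]/\sigma_t$ converges to $\mathbf r'\mathbf g$. In the limit, Equations 3, 13, and 14 give, respectively,

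$$\mathbf r'\mathbf g\ge\gamma_1\mathbf r'\mathbf g,\qquad \mathbf r'\mathbf g\le\gamma_3\mathbf r'\mathbf g,\qquad \mathbf r'\mathbf g\le\gamma_4|\mathbf g|.$$

Each inequality is false. Hence $\mathbf g=\mathbf 0_p$, and $\mathbf z$ is in $X$.

Consider (b). If $Z$ is nonempty, then Equation 16 shows that $\mathbf y_t$ converges, and the observation places the limit in $X$. This settles the case of nonempty $X$. It also shows that $Z$ is empty if $X$ is empty. In that event the iterates have no limit point, so that $|\mathbf y_t|$ approaches $\infty$. In addition, each $\mathbf z$ in $O$ satisfies $f(\mathbf z)<f(\mathbf y_t)$ for some $t$, so that $f(\mathbf y_t)$ approaches $\sup(f)$.

In (c), $A$ is compact, and it suffices to show that each limit point $\mathbf z_0$ is in $X$. Choose a subsequence on which $\mathbf y_t$ converges to $\mathbf z_0$ and $\mathbf y_{t+1}$ converges to some $\mathbf z_1$. Then $f(\mathbf z_0)=f(\mathbf z_1)$. If $\mathbf z_1=\mathbf z_0$, then the observation applies.

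If $\mathbf z_1\ne\mathbf z_0$, then Equation 3 gives $(\mathbf z_1-\mathbf z_0)'\nabla f(\mathbf z_1)=0$. By PC, no point of $O$ on the line through $\mathbf z_0$ and $\mathbf z_1$ has a value above $f(\mathbf z_1)=f(\mathbf z_0)$. Hence $(\mathbf z_1-\mathbf z_0)'\nabla f(\mathbf z_0)=0$. By Equation 2, this inner product is at least $\gamma_2|\mathbf z_1-\mathbf z_0||\nabla f(\mathbf z_0)|$. Thus $\nabla f(\mathbf z_0)=\mathbf 0_p$. $\square$

## Methods to Select Directions

Theorem 2 imposes no relation between the directions at different iterations. It therefore covers any mixture of procedures that satisfy Equation 2.

### Safeguarded Directions

Haberman (n.d.) describes Newton-Raphson, approximate Newton-Raphson, and conjugate gradient algorithms that revert to the gradient when a proposed direction violates Equation 2. Theorem 2 applies to each of them under its conditions on the steps. It says nothing about quasi-Newton directions for which Equation 2 is not guaranteed. The Davidon-Fletcher-Powell method, for instance, can fail with Wolfe line searches (Liu et al., 2026).

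### Scaled Gradients

Let $\mathbf s_t=\mathbf V_t^{-1}\mathbf g_t$, where each $\mathbf V_t$ is symmetric and positive-definite with condition number at most $\omega>1$. Then Equation 2 holds with $\gamma_2=1/\omega$. The arguments of Combettes and Vũ (2013) and Salzo (2017) for convergence of iterates require a condition such as positive semidefiniteness of $(1+\epsilon_t)\mathbf V_t-\mathbf V_{t+1}$ for summable $\epsilon_t\ge0$. Theorem 2 needs no such condition, although, unlike those results, it is confined to finite dimensions.

### Coordinate and Proximal Steps

Attouch et al. (2013) analyze many coordinate and proximal algorithms by means of two inequalities. They obtain paths of finite length under a Kurdyka-Łojasiewicz assumption. For concave functions, Theorem 1 removes that assumption. Recall that $\mathbf g$ is a supergradient of $f$ at $\mathbf y$ if $f(\mathbf z)\le f(\mathbf y)+\mathbf g'(\mathbf z-\mathbf y)$ for all $\mathbf z$.

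**Theorem 3.** *Let $f$ be an upper semicontinuous concave function from $R^p$ to $[-\infty,\infty)$ that attains its supremum. Let $\kappa_1$ and $\kappa_2$ be positive. Let $\mathbf y_t$, $t\ge0$, be a sequence with $f(\mathbf y_0)$ finite, and let $\sigma_t=|\mathbf y_{t+1}-\mathbf y_t|$. Suppose that, for each $t\ge0$, $f$ has a supergradient $\mathbf g_{t+1}$ at $\mathbf y_{t+1}$ and*

$$f(\mathbf y_{t+1})-f(\mathbf y_t)\ge\kappa_1\sigma_t^2,\qquad |\mathbf g_{t+1}|\le\kappa_2\sigma_t. \tag{17}$$

*Then $\sum_t\sigma_t$ is finite, and $\mathbf y_t$ converges to a maximizer of $f$.*

*Proof.* If some $\sigma_t=0$, then $\mathbf y_{t+1}$ is a maximizer, and all later steps are zero. Assume that all $\sigma_t>0$. Let $t(1)<t(2)<\cdots$ be the integers $t\ge1$ with $\sigma_t\ge\sigma_{t-1}/2$. If there are finitely many, then $\sigma_t$ eventually decreases geometrically and has a finite sum.

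Otherwise, let $\lambda_i$ be the sum of $\sigma_t$ over $t(i)\le t<t(i+1)$, so that $\lambda_i\le2\sigma_{t(i)}$. If $t=t(i)$ and $f(\mathbf z)\ge f(\mathbf y_{t+1})$, then

$$\kappa_1\sigma_t^2\le f(\mathbf z)-f(\mathbf y_t)\le|\mathbf g_t||\mathbf z-\mathbf y_t|\le2\kappa_2\sigma_t|\mathbf z-\mathbf y_t|.$$

Thus $|\mathbf z-\mathbf y_{t(i)}|\ge c\lambda_i$, where $c=\min[1,\kappa_1/(4\kappa_2)]$. These points $\mathbf z$ form a convex set that contains all later iterates and a fixed maximizer $\mathbf x_*$. Consequently $\mathbf y_{t(1)},\ldots,\mathbf y_{t(m)},\mathbf x_*$ is a $c$-chain for each $m$, and $c\lambda_i\le|\mathbf y_{t(i+1)}-\mathbf y_{t(i)}|$. Theorem 1 shows that $\sum_i\lambda_i$ is finite.

In either case, $\mathbf y_t$ converges to some $\mathbf x$, and $\mathbf g_t$ converges to $\mathbf 0_p$. The supergradient inequality and upper semicontinuity give $f(\mathbf z)\le\limsup_t f(\mathbf y_t)\le f(\mathbf x)$ for all $\mathbf z$. $\square$

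As an example, let $f$ be concave on $R^p$, let $f$ have a maximum, and let $\nabla f$ have Lipschitz constant $L>0$. Obtain $\mathbf y_{t+1}$ from $\mathbf y_t$ by adding to each coordinate in turn $1/L$ times the current partial derivative. Each change $u$ in a coordinate increases $f$ by at least $Lu^2/2$, and the corresponding partial derivative at $\mathbf y_{t+1}$ has absolute value at most $L|u|+L\sigma_t$. Equation 17 thus holds with $\kappa_1=L/2$ and $\kappa_2=(1+p^{1/2})L$. The iterates of cyclic coordinate gradient ascent therefore converge.

## Methods for Line Searching

The distance in Equation 4 need not be computed, for simpler conditions bound it from below. The most familiar is the condition of Armijo (1966),

$$f(\mathbf y_{t+1})-f(\mathbf y_t)\ge\gamma_5\alpha_t\mathbf s_t'\mathbf g_t, \tag{18}$$

where $0<\gamma_5<1$. In the next theorem, $L$ and $\kappa$ are positive constants, and $0<\gamma_6\le1$.

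**Theorem 4.** *Let $f$ satisfy PC, let $A$ be closed, and consider a step of the general algorithm with $\mathbf g_t\ne\mathbf 0_p$. Equation 4 holds in each of the following cases.*

*(a) The function $f$ is concave, and Equation 18 holds. Here $c=\gamma_2\gamma_5$.*

*(b) The function $f$ is concave, $\nabla f$ has Lipschitz constant $L$ on $A_0$, Equation 3 holds, and $\sigma_t\le\kappa|\mathbf g_t|$. Here $c=\min[1,(1-1/\gamma_1)^2\gamma_2^2/(4L\kappa)]$.*

*(c) The gradient $\nabla f$ has Lipschitz constant $L$ on $A_0$, Equation 18 holds, and $\sigma_t\le\kappa|\mathbf g_t|$. Here $c=\gamma_2\gamma_5/(1+L\kappa)$.*

*(d) The gradient $\mathbf g_{t+1}$ is not zero, and $\mathbf s_t'\mathbf g_{t+1}\ge\gamma_6|\mathbf s_t||\mathbf g_{t+1}|$. Here $c=\gamma_6$.*

*If $X$ is nonempty, then, for every nonzero direction that satisfies Equation 2, some adequate step satisfies Equation 4 with $c=\gamma_4$.*

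*Proof.* Let $\mathbf z$ be in $U(\mathbf y_{t+1})$, and let $\Delta=f(\mathbf y_{t+1})-f(\mathbf y_t)$. If $f$ is concave, then

$$\Delta\le f(\mathbf z)-f(\mathbf y_t)\le|\mathbf g_t||\mathbf z-\mathbf y_t|. \tag{19}$$

Equations 2 and 18 give $\Delta\ge\gamma_2\gamma_5\sigma_t|\mathbf g_t|$. Case (a) follows.

In case (b), let $h(u)$ be the derivative of $f(\mathbf y_t+u\mathbf s_t/|\mathbf s_t|)$ for $0\le u\le\sigma_t$, and let $h_0=h(0)$ and $h_1=h(\sigma_t)$. Then $h(u)\ge\max(h_1,h_0-Lu)$ and $0\le h_0-h_1\le L\sigma_t$. Integration gives

$$\Delta\ge\sigma_th_1+(h_0-h_1)^2/(2L).$$

Equation 3 and concavity give $\gamma_1\sigma_t|h_1|\le\Delta\le\sigma_th_0$. Hence $\sigma_th_1\ge-\Delta$ and $h_0-h_1\ge(1-1/\gamma_1)h_0$. Because $h_0\ge\gamma_2|\mathbf g_t|$ and $|\mathbf g_t|\ge\sigma_t/\kappa$,

$$\Delta\ge\frac{(1-1/\gamma_1)^2\gamma_2^2}{4L\kappa}\,\sigma_t|\mathbf g_t|.$$

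Equation 19 completes this case.

In case (c), it may be assumed that $|\mathbf z-\mathbf y_t|\le\sigma_t$. The segment from $\mathbf y_t$ to $\mathbf z$ lies in $U(\mathbf y_t)$, and the norm of the gradient on it is at most $(1+L\kappa)|\mathbf g_t|$. Therefore

$$\gamma_2\gamma_5\sigma_t|\mathbf g_t|\le\Delta\le(1+L\kappa)|\mathbf g_t||\mathbf z-\mathbf y_t|.$$

In case (d), Equation 5 at $\mathbf y_{t+1}$ gives

$$|\mathbf z-\mathbf y_t||\mathbf g_{t+1}|\ge(\mathbf z-\mathbf y_t)'\mathbf g_{t+1}\ge(\mathbf y_{t+1}-\mathbf y_t)'\mathbf g_{t+1}\ge\gamma_6\sigma_t|\mathbf g_{t+1}|.$$

For the last assertion, write $\mathbf y(u)=\mathbf y_t+u\mathbf s_t$. Let $[0,\alpha)$ be the largest interval on which $\mathbf y(u)$ is in $O$ and

$$\mathbf s_t'\nabla f(\mathbf y(u))>\gamma_4|\mathbf s_t||\nabla f(\mathbf y(u))|.$$

Because $\gamma_4<\gamma_2$, $\alpha$ is positive. On this interval, $f(\mathbf y(u))$ increases and the gradient is not zero. By case (d),

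$$\gamma_4u|\mathbf s_t|\le d(\mathbf y_t,U(\mathbf y(u)))\le d(\mathbf y_t,X),\qquad 0<u<\alpha.$$

Thus $\alpha$ is finite. Because $A$ is closed, $\mathbf y(\alpha)$ is in $O$, and maximality of the interval gives Equation 14 for $\alpha_t=\alpha$. The set $U(\mathbf y(\alpha))$ is contained in each $U(\mathbf y(u))$, $0<u<\alpha$. Equation 4 with $c=\gamma_4$ follows as $u$ increases to $\alpha$. $\square$

Theorems 2 and 4(a) have the following consequence. It requires neither a Lipschitz gradient nor a bound on the multipliers.

**Corollary 1.** *Let $f$ be a continuously differentiable concave function on $R^p$ that attains its supremum. If every step of the general algorithm satisfies Equations 2 and 18 and either Equation 3 or Equation 13, then $\mathbf y_t$ converges to a maximizer, and Equation 15 holds with $c=\gamma_2\gamma_5$.*

Under these assumptions on $f$, steps that satisfy Equations 13 and 18 exist if $\gamma_5<\gamma_3$ (Wolfe, 1969).

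Theorem 4(c) also applies to constant multipliers. Let $O=R^p$, let $X$ be nonempty, and let $\nabla f$ have Lipschitz constant $L$. Gradient ascent with $\alpha_t=\alpha<2/L$ satisfies Equation 18 with $\gamma_5=1-L\alpha/2$, so that its path has finite length under PC. The corresponding argument by self-contraction assumes concavity and $\alpha\le1/L$ (Böhm & Daniilidis, 2022; Gupta et al., 2021).

### Failure of Convergence With Long Steps

Fix any $\gamma_1>1$ and $0<\gamma_2<1$. Let $X$ be the segment from $(-1,0)$ to $(1,0)$ in $R^2$, let $O$ be the set of $\mathbf y$ with $d(\mathbf y,X)<1/2$, and let

$$f(\mathbf y)=-\phi(d(\mathbf y,X)).$$

Here $\phi$ has a continuous derivative $\phi_1$, $\phi(0)=\phi_1(0)=0$, and $\phi_1(u)>0$ for $u>0$. The distance to $X$ is convex, and it has a continuous gradient of norm 1 outside $X$. Hence $f$ is continuously differentiable and satisfies PC. The set $A$ is compact for $a=-\phi(1/3)$.

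Choose $\epsilon>0$ with $(1+\epsilon^2)^{-1/2}=\gamma_2$, and let $T$ be a large integer. Let $\mathbf y_t=(v_t,u_t)$, where $v_0=0$ and

$$u_t=(-1)^t/(t+T),\qquad v_{t+1}=v_t\pm\epsilon|u_{t+1}-u_t|.$$

The plus sign is used until $v_t>1/2$, the minus sign is then used until $v_t<-1/2$, and so on. The harmonic series diverges, so that the sign changes infinitely often and $\mathbf y_t$ does not converge. For large $T$, all $|v_t|<1$. The gradient $\mathbf g_t$ then points vertically toward $X$, and Equation 2 holds for $\mathbf s_t=\mathbf y_{t+1}-\mathbf y_t$ and $\alpha_t=1$. Write $k=t+T$.

First let $\phi(u)=\exp(-1/u^2)$ for $u>0$. This function is convex on $[0,1/2]$, so that $f$ is concave. Equation 3 follows from

$$e^{2k+1}-1\ge4\gamma_1(k+1)^3/k,$$

which holds for all $t$ if $T$ is large. Thus Equations 2 and 3 alone do not give convergence for concave functions.

Next let $\phi_1(u)=u^2[\sin^2(\pi/u)+\exp(-1/u^2)]$ for $u>0$. Then

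$$f(\mathbf y_{t+1})-f(\mathbf y_t)\ge\int_k^{k+1}w^{-4}\sin^2(\pi w)\,dw\ge\frac{1}{2(k+1)^4},$$

whereas $|\mathbf g_t|=k^{-2}\exp(-k^2)$. Equations 3 and 18 hold for all $t$ if $T$ is large, and Equation 13 holds because $\mathbf s_t'\mathbf g_{t+1}<0$. Thus the Armijo and Wolfe conditions do not suffice under PC alone.

## Limiting Convergence Rates

Under the conditions of Theorem 2(b), let $X$ be nonempty, and let $\mathbf x$ be the limit of the iterates. Equation 15 gives

$$d(\mathbf y_t,X)\le|\mathbf y_t-\mathbf x|\le d(\mathbf y_t,X)/\rho(p,c).$$

Any rate at which the iterates approach $X$ is therefore also a rate at which they approach $\mathbf x$.

Suppose in addition that $f$ is concave, $\nabla f$ has Lipschitz constant $L$ on $A_0$, and Equation 13 always holds. Equations 2 and 13 give $(1-\gamma_3)\gamma_2|\mathbf g_t|\le L\sigma_t$, so that

$$\sum_{t=0}^\infty|\mathbf g_t|\le\frac{L\,d(\mathbf y_0,X)}{(1-\gamma_3)\gamma_2\,\rho(p,c)}.$$

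The errors $\sup(f)-f(\mathbf y_t)$ are nonincreasing and are at most $|\mathbf g_t||\mathbf x-\mathbf y_t|$. They thus have a finite sum, and $t[\sup(f)-f(\mathbf y_t)]$ approaches 0.

The constant $1/\rho(p,c)$ produced by the proof is very large, for each added dimension involves an exponentiation. It is not claimed to be sharp. Exponential dependence on $1/c$ in Theorem 1 is nonetheless unavoidable, even for $p=2$. Let $c<1$, $0<k<1/c-1$, and $\theta=\pi/(2N)$, and consider

$$\mathbf z_t=(1+k\theta)^t(\cos t\theta,\sin t\theta),\quad 0\le t\le N,\qquad \mathbf z_{N+1}=\mathbf 0_2.$$

For $t<N$, the later points lie in a convex sector at distance $|\mathbf z_t|\sin\theta$ from $\mathbf z_t$, and the step from $\mathbf z_t$ has length at most $(1+k)\theta|\mathbf z_t|$. For large $N$, the sequence is therefore a $c$-chain. Its end points are at distance 1, while $|\mathbf z_N|$ approaches $\exp(k\pi/2)$. Hence

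$$1/\rho(2,c)\ge\exp[\pi(1/c-1)/2].$$

## Algorithm Selection

When the maximizer may not be unique, as in a statistical model with unidentified parameters, directions may still be chosen on grounds of cost, provided that Equation 2 is enforced. The additional care belongs in the line search. For a concave function, the Armijo and Wolfe conditions suffice. If the gradient is also Lipschitz, Equation 3 suffices once the step length is limited to a fixed multiple of the norm of the gradient. For a function known only to be pseudoconcave, Equation 14 and Theorem 4(d) provide a rule that uses just the angle between the direction and the gradient at the new point.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, *16*, 531–547.

Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, *16*, 1–3.

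Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, *137*, 91–129.

Böhm, A., & Daniilidis, A. (2022). Ubiquitous algorithms in convex optimization generate self-contracted sequences. *Journal of Convex Analysis*, *29*, 119–128.

Bolte, J., Daniilidis, A., Ley, O., & Mazet, L. (2010). Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, *362*, 3319–3363.

Bolte, J., & Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, *195*, 553–603.

Burachik, R., Graña Drummond, L. M., Iusem, A. N., & Svaiter, B. F. (1995). Full convergence of the steepest descent method with inexact line searches. *Optimization*, *32*, 137–146.

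Combettes, P. L., & Vũ, B. C. (2013). Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, *78*, 17–31.

Daniilidis, A., David, G., Durand-Cartagena, E., & Lemenant, A. (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, *25*, 1211–1239.

Daniilidis, A., Deville, R., & Durand-Cartagena, E. (2019). Metric and geometric relaxations of self-contracted curves. *Journal of Optimization Theory and Applications*, *182*, 81–109.

Gonzaga, C. C. (2000). Two facts on the convergence of the Cauchy algorithm. *Journal of Optimization Theory and Applications*, *107*, 591–600.

Gupta, C., Balakrishnan, S., & Ramdas, A. (2021). Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, *22*(68), 1–63.

Haberman, S. J. (n.d.). *Maximization algorithms with imperfect line searches* [Manuscript]. Haberman Statistics.

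Kiwiel, K. C., & Murty, K. (1996). Convergence of the steepest descent method for minimizing quasiconvex functions. *Journal of Optimization Theory and Applications*, *89*, 221–226.

Liu, B., Wang, Z., Wen, Z., Zhang, L., & Yuan, Y. (2026). *On the nonconvergence of the DFP method*. arXiv:2608.21708.

Mangasarian, O. L. (1965). Pseudo-convex functions. *Journal of the Society for Industrial and Applied Mathematics, Series A: Control*, *3*, 281–290.

Manselli, P., & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, *38*, 211–227.

Salzo, S. (2017). The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM Journal on Optimization*, *27*, 2153–2181.

Stepanov, E., & Teplitskaya, Y. (2017). Self-contracted curves have finite length. *Journal of the London Mathematical Society*, *96*, 455–481.

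Wolfe, P. (1969). Convergence conditions for ascent methods. *SIAM Review*, *11*, 226–235.

Wolfe, P. (1971). Convergence conditions for ascent methods. II: Some corrections. *SIAM Review*, *13*, 185–188.

Zangwill, W. I. (1969). *Nonlinear programming: A unified approach*. Prentice-Hall.
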